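# The Exact Convergence Rate of Weingarten Map Estimation from Local PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weingarten map estimator of Cao, Li, Sun, Assadi and Zhang computes normal vectors by local PCA and regresses them on positions. On an $m$-dimensional submanifold, its mean square error is known to be $O(n^{-4/(m+4)})$ when the first step is exact. We bound the error of the complete algorithm from above and below, to the same order, as a function of both bandwidths. The lower bound holds on every closed submanifold with $m\ge2$ whose mean curvature vector is not parallel. The best exponent is $\frac{4(m+2)}{m(m+6)}$ for a generic density and $\frac{4(m+6)}{m^2+10m+8}$ for the uniform density. Fitting an intercept raises both to $\min\{\frac4{m+2},\frac{4(m+5)}{m^2+9m+4}\}$.

## 1 Introduction

A common way to compute curvature from a point cloud is to estimate the normal spaces and then differentiate them. The Weingarten map estimator (WME) of Cao, Li, Sun, Assadi and Zhang [4] does this in closed form, in any dimension and codimension. It runs local PCA with a radius $b$, followed by a linear regression with a bandwidth $h$. For $n$ points on an $m$-dimensional submanifold, they bound the mean square error (MSE) by $O(h^4+1/(nh^m))$, which gives $O(n^{-4/(m+4)})$.

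That bound assumes exact tangent spaces, so $b$ does not appear in it, and it comes without a lower bound. The omitted step matters, because differentiation amplifies the errors of the normals. These errors are dependent, and they are computed from the same points that serve as regressors. We ask how fast the complete algorithm can converge.

Local PCA at a single point was analyzed in [12, 16]. Buet, Leonardi and Masnou [3] bound the error of varifold curvatures in terms of the accuracy of the input, and Boricaud and Buet [2] estimate that input from samples. Aamari and Levrard [1] found minimax rates for the second fundamental form, up to logarithms, using local polynomials. Chen, Li and Yao [6] review these methods, including the exactness assumption of [4], and treat Gaussian noise. We know of no sharp rate for a curvature estimator that differentiates PCA normals.

### 1.1 Our Contribution

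We determine the order of the MSE for all shrinking neighborhoods that contain many more than $\log n$ points (Theorem 1). Optimizing over $b$ and $h$ gives the exact order $n^{-\gamma}$, with $\gamma$ as follows.

| Estimator | $\gamma$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| WME restricted to $b\ge h$ | $\frac4{m+4}$ | $2/3$ | $4/7$ | $1/2$ |
| WME, generic density | $\frac{4(m+2)}{m(m+6)}$ | $1$ | $20/27$ | $3/5$ |
| WME, uniform density | $\frac{4(m+6)}{m^2+10m+8}$ | $1$ | $36/47$ | $5/8$ |
| WME with an intercept | $\min\{\frac4{m+2},\frac{4(m+5)}{m^2+9m+4}\}$ | $1$ | $4/5$ | $9/14$ |
| WME with exact tangent spaces | $\frac4{m+2}$ | $1$ | $4/5$ | $2/3$ |

Thus WME with estimated normals can beat the rate proved in [4] for exact normals. Estimating the normals leaves the rate unchanged precisely when $m=2$, or when $m\le3$ if an intercept is fitted.

The lower bounds hold on each fixed manifold whose mean curvature vector is not parallel. By Alexandrov's theorem, this includes every closed connected embedded hypersurface other than a round sphere. The sphere is a true exception.

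The upper bounds come from a cancellation. The leading error of local PCA changes sign under a point reflection, and every configuration of one or two points is symmetric under such a reflection. So in a smooth average of PCA errors, the first two terms of the chaos expansion nearly vanish. A triangle has no such symmetry, and the third term survives. For the lower bounds we also show, by Bochner's formula, that the bias cannot vanish everywhere.

Undersmoothing the first stage of a two-stage estimator is a known idea [7, 14], as is the importance of higher Hoeffding terms at small bandwidths [5]. Parity cancellations also occur in surface finite elements [8]. Our probabilistic tool is the variance formula of Last and Penrose [13].

**Outlines.** Section 2 recalls the algorithm. Section 3 proves the rates and compares them with those of other estimators. Section 4 discusses what remains open. The geometric argument for the bias is in the appendix.

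## 2 Algorithm Description

Let $\mathcal M\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $m\ge2$. Write $P_x$ and $Q_x=I-P_x$ for the tangent and normal projectors, $\mathrm{II}$ for the second fundamental form, and $H=\operatorname{tr}\mathrm{II}$. Tensors carry the Frobenius norm, and $e_1,\dots,e_m$ is an orthonormal tangent basis.

For $u\in T_p\mathcal M$, let $A_p(u)$ be the map $\xi\mapsto A_\xi u$ on the normal space, extended by zero. Then $\partial_uP=A_p(u)+A_p(u)^{\rm t}$. We identify $A_p$ with $\sum_iA_p(e_i)\otimes e_i$.

Near $p$, the manifold is a graph $x=p+u+g_p(u)$ over $T_p\mathcal M$, with volume element $1+O(|u|^2)$ and
$$g_p(u)=\tfrac12\mathrm{II}(u,u)+\tfrac16\nabla\mathrm{II}(u,u,u)+O(|u|^4).\tag{2.1}$$
In these coordinates,
$$F(u):=P_pP_xQ_p=(I+Dg_p^{\rm t}Dg_p)^{-1}Dg_p^{\rm t}=A_p(u)+F_2(u)+F_3(u)+O(|u|^4),\tag{2.2}$$
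where $F_j$ is homogeneous of degree $j$ and $F_2(u)=\frac12(\nabla_uA)(u)$.

Let $X_1,\dots,X_n$ be i.i.d. with a smooth positive density $f$ on $\mathcal M$, and fix $p\in\mathcal M$.

**Local PCA**: Form the covariance matrix, about their mean, of the sample points in the Euclidean ball $B(x,b)$. Let $\hat P_x$ be the projector onto its top $m$ eigenvectors, and put $\hat Q_x=I-\hat P_x$.

**Normal Vector Extension**: An estimated normal vector $\xi$ at $p$ is extended by $x\mapsto\hat Q_x\xi$. Its tangential increment is $-\hat P_p\hat P_x\xi$. Treating all $\xi$ at once, WME is the linear map $L$ on the range of $\hat P_p$ that minimizes
$$\sum_iK(|X_i-p|/h)\,\big|\hat P_p\hat P_{X_i}\hat Q_p-L(\hat P_p(X_i-p))\big|^2.\tag{2.3}$$
We assume that $K$ is $C^1$ on $[0,1]$, positive on $(0,1)$ and zero on $[1,\infty)$. The Epanechnikov kernel is an example. Terms of weight zero are omitted.

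We also study *centered WME*, which minimizes (2.3) over affine maps and returns the linear part.

## 3 Convergence Rate

### 3.1 Statistical Modeling

The estimate lives on the estimated tangent space. We bring it to the true one by the standard rotation between two projectors [11],
$$R=(\hat P_pP_p+\hat Q_pQ_p)\big(I-(\hat P_p-P_p)^2\big)^{-1/2}.$$
It satisfies $RP_pR^{\rm t}=\hat P_p$. If $|\hat P_p-P_p|\le\epsilon$ is small, the off-diagonal blocks of $R-I$ are $O(\epsilon)$ and the diagonal blocks are $O(\epsilon^2)$. Put
$$\tilde A_p(u)=R^{\rm t}L(Ru)R,\qquad \ell_p=\min\{|\tilde A_p-A_p|^2,1\},\qquad \mathrm{MSE}=\int_{\mathcal M}\mathbb E\,\ell_p\,dp.$$
We set $\ell_p=1$ if some ingredient is undefined.

Write $k=nb^m$ and $N=nh^m$. A sequence of bandwidths is *admissible* if $b,h\to0$ and $\min(k,N)/\log n\to\infty$. Only such sequences are considered. Let $\chi=0$ if $f$ is constant and $\chi=1$ otherwise. Define
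$$\rho_c=h^4+\frac{h^2}N+\frac{b^2}{Nh^2}\Big(\frac{b^2}{h^2}+\frac1{k^2}\Big),$$
$$\rho=\begin{cases}\rho_c&\text{centered WME, }b\le h,\\[2pt] \rho_c+\dfrac{b^2}k\Big(\dfrac1{Nh^2}+\chi\Big)&\text{WME, }b\le h,\\[6pt] b^4+\dfrac{h^2}N+\dfrac b{hk}&\text{either estimator, }b>h.\end{cases}\tag{3.1}$$

We will show that $\mathrm{MSE}\asymp\rho$. By passing to subsequences, it suffices to treat **Case I**, where $b/h\to0$, and **Case II**, where $b/h$ is bounded below. Throughout Case II, $\rho$ has the order of the last line of (3.1).

Constants may depend on $\mathcal M,f,K$ and the bandwidth sequence. Estimates are uniform in $p$, except for the lower bounds at a fixed point.

Let $\mathcal X$ be a Poisson process with intensity $\Lambda(dx)=nf(x)\,dx$.

**Lemma 1.** $c\,\mathbb E_{\mathcal X}\ell_p-o(\rho)\le\mathbb E_{\rm iid}\ell_p\le C\,\mathbb E_{\mathcal X}\ell_p$.

*Proof.* The loss depends only on the points in $B(p,b+h)$, a set of probability $\pi=O((b+h)^m)$. Let $J$ and $J'$ count the Poisson points inside and outside it. Conditioning on $J+J'=n$ gives
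$$\mathbb E_{\rm iid}\ell_p=\mathbb E_{\mathcal X}[\ell_p\,a(J)],\qquad a(j)=\frac{\mathbb P(J'=n-j)}{\mathbb P(J+J'=n)}.$$
By Stirling's formula, $a\le C$ everywhere and $a(j)\ge c$ for $|j-n\pi|\le\sqrt n$. By Bernstein's inequality, the other values of $J$ have probability at most $2e^{-c\min(1/\pi,\sqrt n)}=o((b+h)^4)$. ∎

From now on the sample is $\mathcal X$, and sums over $x$ run through $\mathcal X$. Put $D_yU=U(\mathcal X\cup\{y\})-U(\mathcal X)$ and $\mathcal D_jU(y_1,\dots,y_j)=\mathbb E D_{y_1}\cdots D_{y_j}U$. For square integrable $U$, Theorem 1.1 of [13] states that
$$\operatorname{Var}U=\sum_{j\ge1}\frac1{j!}\int|\mathcal D_jU|^2\,d\Lambda^j.\tag{3.2}$$
For tensors we sum over the entries. We also use Mecke's formula $\mathbb E\sum_x\phi(x,\mathcal X)=\int\mathbb E\phi(x,\mathcal X\cup\{x\})\,\Lambda(dx)$.

### 3.2 The Error of Local PCA

We first write local PCA as a smooth function of local moments. Let $\Theta(u,v)=(1,u,v)(1,u,v)^{\rm t}$ for $u,v\in\mathbb R^d$, and put
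$$\theta_x(y)=\mathbf 1_{|y-x|\le b}\,\Theta\Big(\frac{P_x(y-x)}b,\frac{Q_x(y-x)}{b^2}\Big),\qquad \hat z(x)=\frac1k\sum_{y\in\mathcal X}\theta_x(y).$$
The nonzero $\theta_x(y)$ are bounded and form a Poisson process with an intensity $k\nu_{x,b}$, where $\nu_{x,b}$ does not depend on $n$. Let $z(x,b)=\int\theta\,d\nu_{x,b}$.

To integrate against $\nu_{x,b}$, substitute $y=x+bu+b^2v$ with $v=b^{-2}g_x(bu)$. The domain $|u|^2+b^2|v|^2\le1$ is star-shaped, with a smooth radial function $1+O(b^2)$. Polar coordinates show that $\int\phi\,d\nu_{x,b}$ is smooth in $(x,b)$ down to $b=0$, and that
$$\Big\|\int\phi\,d\nu_{x,b}\Big\|_{C^j(x,b)}\le C_j\|\phi\|_{C^j},\tag{3.3}$$
where the last norm is taken on a fixed ball. The measure $\nu_{x,0}$ is the image of $f(x)\,du$ on the unit tangent ball under
$$\vartheta(u)=\Theta\big(u,\tfrac12\mathrm{II}_x(u,u)\big).$$

A moment matrix $z$ near $z(x,0)$ determines covariances $C_{uu},C_{uv},C_{vv}$. In these we project the $u$ indices by $P_x$ and the $v$ indices by $Q_x$, which changes nothing for actual data. Local PCA diagonalizes
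$$C_{uu}+b(C_{uv}+C_{uv}^{\rm t})+b^2C_{vv}.\tag{3.4}$$
At $b=0$ and $z=z(x,0)$, this matrix is $P_x/(m+2)$. Nearby, its top spectral projector is smooth, and it equals $P_x$ whenever $b=0$. So the projector has the form $P_x+b\Psi(x,b,z)$ with $\Psi$ smooth. First order perturbation gives
$$\Psi(x,0,z)=C_{uu}^{-1}C_{uv}+(C_{uu}^{-1}C_{uv})^{\rm t},$$
with the inverse taken on $T_x\mathcal M$.

We multiply $\Psi$ by a fixed smooth radial cutoff in $z-z(x,0)$, so that it is defined for all $z$ and has compact support. Set
$$\eta(x)=b\Psi(x,b,\hat z(x)),\qquad \bar\eta(x)=\mathbb E\,\eta(x;\mathcal X\cup\{x\}).$$
Then $\hat P_x=P_x+\eta(x)$ whenever $b$ and $|\hat z(x)-z(x,b)|$ are small.

Let $\sigma$ be the linear isometry with $\sigma\Theta(u,v)=\Theta(-u,v)$. It preserves $\nu_{x,0}$, and $\Psi(x,0,\sigma z)=-\Psi(x,0,z)$. In particular, $\Psi(x,0,z(x,0))=0$. Define
$$\beta(x)=\frac d{db}\Big|_{b=0}\Psi(x,b,z(x,b)),\qquad \Psi_k(x,b,a)=\mathbb E\,\Psi\Big(x,b,a+\frac1k\sum\theta\Big).$$
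The last sum runs over a Poisson process of intensity $k\nu_{x,b}$, and here $k$ and $b$ are independent parameters.

**Lemma 2.** As $k\to\infty$, $\Psi_k(x,b,a)\to\Psi(x,b,a+z(x,b))$ uniformly with all derivatives. Moreover,
$$\Psi_k(x,0,\sigma a)=-\Psi_k(x,0,a).\tag{3.5}$$
Consequently $\bar\eta/b^2\to\beta$ in $C^1(\mathcal M)$, and $\mathbb E\eta(p)=O(b^2)$.

*Proof.* The characteristic function of $k^{-1}\sum\theta$ at $\zeta$ is
$$\exp\int k\big(e^{i\langle\zeta,\theta\rangle/k}-1\big)\,d\nu_{x,b}.$$
The exponent has nonpositive real part. By (3.3), it differs from $i\langle\zeta,z(x,b)\rangle$ by $O((1+|\zeta|)^{j+2}/k)$ in $C^j(x,b)$. The Fourier transform of $\Psi$ in $z$ decreases rapidly, together with its derivatives in $(x,b)$. Fourier inversion now gives the convergence.

Identity (3.5) follows from the invariance of $\nu_{x,0}$. For $a=0$ and for $a=\Theta(0,0)/k$, it gives $\Psi_k(x,0,a)=0$. Hence $\Psi_k(x,b,a)/b=\int_0^1\partial_b\Psi_k(x,sb,a)\,ds$, which tends to $\beta$ in $C^1$. ∎

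For $u\in T_x\mathcal M$, put
$$q(u)=\mathrm{II}(u,u)-\frac H{m+2},\qquad \psi(u)=u\,q(u)^{\rm t},\qquad \Xi=\int_{|u|\le1}\psi(u)\otimes u\,du.$$
The function $q$ has mean zero on the unit ball. Therefore $\langle\Xi,A_x\rangle=\int|q|^2$, and $\Xi\ne0$ wherever $\mathrm{II}\ne0$.

**Lemma 3.** Let $\Psi^{(j)}$ be the $j$th derivative of $z\mapsto P_x\Psi(x,0,z)Q_x$ at $z(x,0)$. There are $c_1,c_3>0$, depending on $m$ and $f(x)$, such that
$$\Psi^{(1)}[\vartheta(u)]=c_1\psi(u),\qquad \Psi^{(3)}[\vartheta(\omega_1),\vartheta(\omega_2),\vartheta(\omega_3)]=-c_3\sum_i\psi(\omega_i)$$
for unit tangent vectors with $\omega_1+\omega_2+\omega_3=0$. The matrix $\beta$ is symmetric with zero diagonal blocks, and
$$P_x\beta Q_x=\frac1{2(m+4)}\sum_ie_i(\nabla_i^\perp H)^{\rm t}+\frac{m+2}2\operatorname*{avg}_{|u|\le1}\psi(u)\langle u,\nabla\log f\rangle.\tag{3.6}$$

*Proof.* The matrix $C_{uu}^{-1}C_{uv}$ is the slope in the regression of $v$ on $(1,u)$. We may replace $v$ by $q(u)/2$, which is orthogonal to $(1,u)$ on the ball. Add relative masses $s_i$ at points $u_i$, and write $a_i=(1,\sqrt{m+2}\,u_i)$. The slope becomes $\sqrt{m+2}$ times the last $m$ rows of
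$$\tfrac12\Big(I+\sum s_ia_ia_i^{\rm t}\Big)^{-1}\sum s_ia_i\,q(u_i)^{\rm t}.$$
The coefficient of $s_1$ in the slope is $\frac{m+2}2\psi(u_1)$. For $u_i=\omega_i$ and $i\ne l$, we have $\langle a_i,a_l\rangle=-m/2$. So the coefficient of $s_1s_2s_3$ is
$$\frac{(m+2)m^2}8\sum_{i\ne l}\omega_i\,q(\omega_l)^{\rm t}=-\frac{(m+2)m^2}8\sum_l\psi(\omega_l).$$

At $z=z(x,b)$, expansion (2.1) gives $C_{uu}=P_x/(m+2)+O(b^2)$ and
$$C_{uv}=b\operatorname{avg}\big[\tfrac16u\,\nabla\mathrm{II}(u,u,u)^{\rm t}+\tfrac12\psi(u)\langle u,\nabla\log f\rangle\big]+O(b^2).$$
First order perturbation of (3.4), together with $\operatorname{avg}u_1^2u_2^2=1/((m+2)(m+4))$, gives (3.6). ∎

The errors $\eta(x)$ fluctuate by about $b/\sqrt k$ and are correlated over groups of about $k$ points. One would therefore expect an average of $N$ of them to have variance $b^2/N$. The next lemma shows that the variance is much smaller.

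**Lemma 4.** Let $V$ be Lipschitz and vanish outside the unit ball. Put $\varphi(x)=N^{-1}V((x-p)/h)$ and $U=\sum_x\varphi(x)\eta(x)$. In Case I,
$$\operatorname{Var}U\le C\,\frac{b^2}N\Big(\frac{b^2}{h^2}+\frac1{k^2}\Big).$$

*Proof.* For $y=(y_1,\dots,y_j)$, let $y^{(i)}$ omit $y_i$. Then
$$D^j_yU=\sum_x\varphi(x)D^j_y\eta(x)+\sum_i\varphi(y_i)D^{j-1}_{y^{(i)}}\eta(y_i;\mathcal X\cup\{y_i\}).\tag{3.7}$$
Put $G_0=\bar\eta/b$ and
$$G_j(x;y)=\int_{[0,1]^j}\partial_a^j\Psi_k\Big(x,b,\frac{\Theta(0,0)+\sum s_i\theta_x(y_i)}k\Big)[\theta_x(y_1),\dots,\theta_x(y_j)]\,ds.$$
This function is bounded, and it vanishes unless all $y_i$ lie in $B(x,b)$. For arbitrary bandwidths, Mecke's formula gives
$$\mathcal D_jU(y)=bk^{1-j}\Big\{b^{-m}\!\int\varphi(x)G_j(x;y)f(x)\,dx+\sum_i\varphi(y_i)G_{j-1}(y_i;y^{(i)})\Big\}.\tag{3.8}$$

*Claim: for $j=1,2$, the expression in braces is $O(b)$ when $\varphi$ is replaced by $1$.*

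Give $x$ and $y_i$ the coordinates $bt$ and $bt_i$ in the graph chart at $y_1$. In the integral, make three replacements:

- $\Psi_k(x,b,\cdot)$ by $\Psi_k(y_1,0,\cdot)$;
- $\theta_x(y_i)$ by $\mathbf 1_{|t_i-t|\le1}\vartheta(t_i-t)$;
- $b^{-m}f(x)\,dx$ by $f(y_1)\,dt$.

The indicators change only on a set of $t$ of measure $O(b^2)$, so by Lemma 2 the total error is $O(b)$. The reflection $t\mapsto t_1+t_j-t$ permutes the vectors $t_i-t$ and reverses their signs. By (3.5), it reverses the sign of the new integrand, so the new integral is zero.

For $j=1$, the remaining sum is $G_0=O(b)$. For $j=2$, its two terms vanish if $|y_1-y_2|>b$. Otherwise they are opposite up to $O(b)$, again by (3.5). This proves the claim.

The function $\varphi$ varies by $O(b/(Nh))$ over the points involved. Hence $|\mathcal D_jU|\le Cb^2k^{1-j}/(Nh)$ for $j=1,2$. Also, $D^j_yU$ vanishes outside a fixed set of $\Lambda^j$-measure $O(Nk^{j-1})$. So the first two terms of (3.2) total $O(b^4/(Nh^2))$.

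Applying (3.2) to $D^3_yU$ shows that the other terms total at most $\int\mathbb E|D_y^3U|^2\,d\Lambda^3$. By (3.7),
$$|D^3_yU|\le\frac{Cb}N\big(k^{-3}\,\#(\mathcal X\cap B(y_1,b))+k^{-2}\big).$$
The integral is therefore $O(b^2/(Nk^2))$. ∎

In Case II a pointwise bound is enough.

**Lemma 5.** Let $|\varphi|\le C/N$, with $\varphi=0$ outside $B(p,h)$. In Case II,
$$\mathbb E\Big|\sum_x\varphi(x)(\eta(x)-\eta(p))\Big|^2\le Ch^2\Big(b^4+\frac b{hk}\Big).$$

*Proof.* Let $|x-p|\le h$ and $\zeta_x=\hat z(x)-z(x,b)$. The function $\Psi(\cdot,b,z(\cdot,b))$ is $O(b)$ in $C^1$, so
$$|\eta(x)-\eta(p)|\le Cb\big(hb+h|\zeta_p|+|\zeta_x-\zeta_p|\big).$$
The difference $\theta_x-\theta_p$ is bounded and supported in $B(p,b+h)$. It is $O(h/b)$ outside the shell
$$S=\{y:\big||y-p|-b\big|\le h\},$$
and $\Lambda(S)\le Ckh/b$. Thus $\mathbb E|\zeta_x-\zeta_p|^2\le Ch/(bk)$ and $\mathbb E|\zeta_p|^2\le C/k$. Both bounds persist when $x$ is added to $\mathcal X$.

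When $B(p,h)$ contains at most $C'N$ points, the Cauchy–Schwarz inequality and Mecke's formula give the result. For large $C'$, the complementary event contributes $O(e^{-cN})$. ∎

### 3.3 Mean Square Error

Write $P=P_p$, $Q=Q_p$ and $u_x=P(x-p)$. Put
$$\kappa(x)=N^{-1}K(|x-p|/h),\qquad w(x)=h^{-2}\kappa(x)u_x,\qquad \bar w=\sum_xw(x),$$
and $\mu_2=\int v_1^2K(|v|)\,dv$. Taylor expansion and the moment formulas for Poisson sums give
$$\mathbb E\bar w=\mu_2\nabla f(p)+O(h),\qquad \|\bar w-\mathbb E\bar w\|_{L^4}\le\frac C{h\sqrt N},\qquad \|\eta(p)-\bar\eta(p)\|_{L^4}\le\frac{Cb}{\sqrt k}.\tag{3.9}$$

Let $\bar F=0$ for WME. For centered WME, let $\bar F$ be the mean of $F_2(v)$ under the weight $K(|v|)$. Put $r(x)=F(u_x)-A_p(u_x)-h^2\bar F$ and
$$Z_0=\sum_xr(x)\otimes w(x),\qquad Z_1=\sum_xP(\eta(x)-\bar\eta(p))Q\otimes w(x),$$
$$Z_2=P(\eta(p)-\bar\eta(p))Q\otimes\bar w.$$
Set $Z=Z_0+Z_1$ for centered WME in Case I, and $Z=Z_0+Z_1-Z_2$ otherwise.

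**Lemma 6.** $c\,\mathbb E|Z|^2-o(\rho)\le\mathbb E\ell_p\le C\,\mathbb E|Z|^2+o(\rho)$.

*Proof.* Let $\mathcal E$ be the event that the following hold.

1. $|\hat z(x)-z(x,b)|\le(\log n/k)^{1/4}$ for all $x\in\mathcal X\cup\{p\}$.
2. For $0\le j\le4$, the moment $M_j=\sum_x\kappa(x)(u_x/h)^{\otimes j}$ is within $(\log n/N)^{1/4}$ of its mean.
3. In Case II, the shell $S$ contains at most $Ckh/b$ points.

In Case II we have $kh/b\ge cN$. So Bernstein's inequality and Mecke's formula show that $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$. Since $\mathbb E|Z|^4\le Ch^{-4}$ and $\rho\ge h^4\ge n^{-2}$, we may work on $\mathcal E$.

On this event $|\eta(x)|\le\epsilon$ for a deterministic $\epsilon=o(b)$. We also have $|\eta(x)-\eta(p)|\le Ch$ for sample points in $B(p,h)$. This is immediate in Case I. In Case II it follows from $|\hat z(x)-\hat z(p)|\le Ch/b$.

Thus $Y_x=R^{\rm t}\hat P_xR-P$ is $O(h)$. Since $P+Y_x$ is a projector, the diagonal blocks of $Y_x$ are $O(h^2)$. Now use $\hat P_x-\hat P_p=RY_xR^{\rm t}$ and the block bounds for $R$. The rotated responses and regressors in (2.3) are
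$$PY_xQ=F(u_x)+P(\eta(x)-\eta(p))Q+O(\epsilon h^2+\epsilon^2h),$$
$$PR^{\rm t}(x-p)=u_x+O(\epsilon h^2+\epsilon^2h).$$
With the weights $h^{-2}\kappa$, the Gram matrix is $\Gamma=\mu_2f(p)P+o(1)$, with or without centering. In particular $\tilde A_p$ is bounded on $\mathcal E$, so truncating the loss affects only constants.

For WME, the normal equations give
$$(\tilde A_p-A_p)\Gamma=Z+O(\epsilon h+\epsilon^2),$$
and the remainder is $o(h^2+b^2)$.

For centered WME, adding a constant to all responses does not change the slope. The same equation therefore holds with the extra term $-M_0^{-1}Y\otimes\bar w$, where $Y$ is obtained from $Z$ by replacing $w$ with $\kappa$. On $\mathcal E$ we have $\bar w=o(1/h)$, so it suffices to show that $\mathbb E|Y|^2\le Ch^2\rho$.

The part $\sum\kappa r$ has mean $O(h^3)$, by the choice of $\bar F$, and variance $O(h^4/N)$. In Case I, the rest has mean $O(b^2h)$ by Lemma 2. Its variance is $O(h^2\rho)$, by Lemma 4 and $\bar\eta(p)=O(b^2)$. In Case II, Lemma 5 applies. ∎

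The bias is described by two tensor fields,
$$B_1(p)=\int\big[F_3(v)+(F_2(v)-\bar F)\langle v,\nabla\log f(p)\rangle\big]\otimes v\,K(|v|)\,dv,$$
$$B_2(p)=\mu_2\sum_iP(\partial_i\beta)Q\otimes e_i.$$

**Lemma 7.** $\mathbb EZ=f(p)(h^2B_1+b^2B_2)+o(\sqrt\rho)$.

*Proof.* Substitute $u_x=hv$. By (2.2) and parity, $\mathbb EZ_0=f(p)h^2B_1+O(h^3)$. By Mecke's formula and Lemma 2, $\mathbb EZ_1=f(p)b^2B_2+o(b^2)$. Finally, $\mathbb EZ_2=\int P\delta(x)Q\otimes w(x)\,\Lambda(dx)$, where
$$\delta(x)=b\big[\Psi_k(p,b,\theta_p(x)/k)-\Psi_k(p,b,\theta_p(p)/k)\big]=O\big(\min(b,|x-p|)/k\big).$$
In Case II, this gives $\mathbb EZ_2=O(1/k)=o(\sqrt\rho)$.

In Case I, only WME involves $Z_2$. The function $\delta$ is constant outside $B(p,b)$, and $|w|\le Cb/(Nh^2)$ inside it. Hence
$$|\mathbb EZ_2|\le C\frac bk|\mathbb E\bar w|+C\frac{b^2}{Nh^2}=o(\sqrt\rho).\qquad∎$$

**Lemma 8.** $\mathbb E|Z|^2\le C\rho$.

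*Proof.* We have $\mathbb EZ_0=O(h^2)$ and $\operatorname{Var}Z_0=\int|r|^2|w|^2\,d\Lambda\le Ch^2/N$. In Case II, Lemma 5 gives
$$\mathbb E|Z_1-Z_2|^2\le C\big(b^4+b/(hk)\big).\tag{3.10}$$
In Case I, apply Lemma 4 to the coordinates of $hw$. Together with $\mathbb EZ_1=O(b^2)$, $\bar\eta(p)=O(b^2)$ and (3.9), it gives $\mathbb E|Z_1|^2\le C\rho_c$. Also by (3.9),
$$Z_2=P(\eta(p)-\bar\eta(p))Q\otimes\mu_2\nabla f(p)+Z_2',\qquad \mathbb E|Z_2'|^2\le C\frac{b^2}k\Big(\frac1{Nh^2}+h^2\Big).\tag{3.11}$$
The first term has second moment at most $C\chi b^2/k$, and $b^2h^2/k\le h^4$. ∎

We turn to the lower bound on the variance. A point is *umbilic* if $\mathrm{II}(\omega,\omega)$ is the same for all unit tangent vectors $\omega$.

**Lemma 9.** Fix a non-umbilic point $p$ with $\nabla^\perp H(p)\ne0$. There is $c>0$ such that the following hold for large $n$.

- (a) In Case I, $\operatorname{Var}Z\ge c\big(h^2/N+b^4/(Nh^4)\big)$.
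- (b) In Case I, $\operatorname{Var}Z\ge cb^2/(Nh^2k^2)$.
- (c) For WME in Case I, $\operatorname{Var}Z\ge cb^2/(Nh^2k)$.
- (d) In Case II, $\operatorname{Var}Z\ge cb/(hk)$.

*Proof.* Each bound comes from one term of (3.2), restricted to a suitable set. By Lemma 2, for $x\in B(p,h)$ and $j\ge1$,
$$PG_j(x;y)Q=\Psi^{(j)}[\theta_x(y_1),\dots,\theta_x(y_j)]+o(1),$$
where $\Psi^{(j)}$ is taken at $p$.

(a) Put $W(v)=K(|v|)Pv$. Let $u_y=hv$, with $v$ in a compact annulus inside $\{0<|v|<1\}$. For large $n$, adding $y$ does not change $\eta(p)$. If $u_x=u_y+bt$ with $t$ bounded, then
$$w(x)-w(y)=\frac b{Nh^2}\big(dW_v(t)+o(1)\big).$$
Insert this in (3.8) and use the claim in the proof of Lemma 4. Since $\bar\eta(p)$ and $\mathbb E\eta(p)$ are $O(b^2)$, we obtain
$$\mathcal D_1Z(y)=\frac hN\big(L_0(v)+o(1)\big)+\frac{b^2}{Nh^2}\big(L_1(v)+o(1)\big),$$
where
$$L_0(v)=(F_2(v)-\bar F)\otimes W(v),\qquad L_1(v)=-c_1f(p)\int_{|t|\le1}\psi(t)\otimes dW_v(t)\,dt.$$

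The function $L_0$ is odd, and it is nonzero because $\nabla\mathrm{II}(p)\neq0$. The function $L_1$ is even. It is nonzero because $\Xi\ne0$ and $dW_v$ is invertible on $T_p\mathcal M$ wherever $(sK(s))'\ne0$ at $s=|v|$. On a large enough annulus, $L_0$ and $L_1$ are thus nonzero and orthogonal. The corresponding points $y$ have $\Lambda$-measure of order $N$, which proves (a).

(b) Choose a tangent plane on whose unit circle $\mathrm{II}(\omega,\omega)$ is not constant. In it, choose unit vectors with $\omega_1+\omega_2+\omega_3=0$. We claim that $\sum\psi(\omega_i)\ne0$. Otherwise the three values $q(\omega_i)$ would be equal. The quadratic form $\mathrm{II}(u,u)-|u|^2\mathrm{II}(\omega_1,\omega_1)$ would then vanish on three lines, and hence on the plane.

Fix a small $\lambda>0$. Consider the triples with
$$u_{y_i}=u_0+bt_i,\qquad h/4\le|u_0|\le h/2,\qquad |t_i-(1-\lambda)\omega_i|\le\lambda/4.$$
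They have $\Lambda^3$-measure at least $cNk^2$. The three points are farther than $b$ from $p$ and from each other. So only the integral in (3.8) contributes to $\mathcal D_3Z$.

Write $u_x=u_0+bt$. The integrand is supported where all $|x-y_i|\le b$. This region contains $\{|t|\le\lambda/2\}$. Summing the inequalities $|t-t_i|^2\le1$ shows that it lies in $\{|t|\le C\sqrt\lambda\}$. On it, Lemma 3 gives
$$PG_3Q=-c_3\sum\psi(\omega_i)+O(\sqrt\lambda)+o(1),\qquad Nh\,w(x)=W(u_0/h)+o(1).$$
Hence $|\mathcal D_3Z|\ge cb/(k^2Nh)$ on these triples, which proves (b).

(c) Let $y\in B(p,b)$ and $h/4\le|y'-p|\le h/2$. Since $|y-y'|>2b$, only $Z_2$ contributes, and
$$\mathcal D_2Z(y,y')=-P\,\mathbb ED_y\eta(p)\,Q\otimes w(y').$$
By Lemmas 2 and 3,
$$P\,\mathbb ED_y\eta(p)\,Q=\frac bk\big(c_1\psi(u_y/b)+o(1)\big).\tag{3.12}$$
These pairs have $\Lambda^2$-measure of order $kN$. Squaring and integrating proves (c).

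(d) Choose a unit tangent vector $\omega_0$ with $\psi(\omega_0)\ne0$, and fix a small $\lambda>0$. Consider the points $y\in\mathcal M$ with
$$(1-2\lambda)h\le|y-p|-b\le(1-\lambda)h,\qquad |\omega-\omega_0|\le\lambda,\quad\text{where }\omega=\frac{y-p}{|y-p|}.$$
They have $\Lambda$-measure at least $ckh/b$, and they lie outside both $B(p,b)$ and $B(p,h)$. Therefore
$$\mathcal D_1Z(y)=\frac bk\int_{B(p,h)\cap B(y,b)}PG_1(x;y)Q\otimes w(x)\,\Lambda(dx).$$
On this lens, $\langle x-p,\omega\rangle\ge(1-2\lambda)h$ and $\langle y-x,\omega\rangle\ge b-2\lambda h$. So $(x-p)/h$ and $(y-x)/b$ are both $\omega_0+O(\sqrt\lambda)$, and the integrand is
$$h^{-1}\kappa(x)\big(c_1\psi(\omega_0)\otimes\omega_0+O(\sqrt\lambda)+o(1)\big).$$
The lens contains the ball of radius $\lambda h/4$ about $p+(1-\lambda/2)h\omega$. This center is within $o(h)$ of $\mathcal M$, so $\int\kappa\,d\Lambda\ge c$ over the lens. Hence $|\mathcal D_1Z(y)|\ge cb/(kh)$, which proves (d). ∎

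Call $f$ *regular* if, for both estimators, no convex combination of $B_1$ and $B_2$ vanishes identically on $\mathcal M$. Call it *generic* if it is regular and $\nabla f\ne0$ at some point where $\mathrm{II}\ne0$. When $\nabla^\perp H\not\equiv0$, Proposition 2 in the appendix shows that the uniform density is regular and that generic densities form a $C^2$-open dense set.

**Theorem 1.** Let $\mathcal M\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $m\ge2$. Let $f$ be smooth and positive, and let the bandwidths be admissible. Then WME and centered WME satisfy $\mathrm{MSE}=O(\rho)$, with $\rho$ given by (3.1). If $\nabla^\perp H\not\equiv0$ and $f$ is uniform or generic, then
$$\mathrm{MSE}\asymp\rho.$$
With exact tangent spaces, the same statements hold with $\rho=h^4+h^2/N$.

*Proof.* By Lemmas 1 and 6, it suffices to estimate $\mathcal Z=\int\mathbb E|Z|^2\,dp$. Lemma 8 gives the upper bound. Lemma 7 and regularity give
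$$\mathcal Z\ge c(h^4+b^4)-o(\rho).$$

By the Codazzi equation, $\nabla^\perp H=0$ on any open set of umbilic points. So the points allowed in Lemma 9 form a nonempty open set. By Fatou's lemma, each bound of that lemma also holds for $\mathcal Z$. Two terms of $\rho$ remain.

In Case II, the remaining term is $h^2/N$. On the same open set, $\operatorname{Var}Z_0\ge c_ph^2/N$ because $L_0\ne0$. By (3.10),
$$\mathcal Z\ge ch^2/N-C\big(b^4+b/(hk)\big).$$

For WME in Case I with generic $f$, the remaining term is $b^2/k$. By (3.2) and (3.12), $\operatorname{Var}(P\eta(p)Q)\ge c_pb^2/k$ wherever $\mathrm{II}_p\ne0$. Integrate (3.11) over the open set where $\mathrm{II}\ne0$ and $\nabla f\ne0$. This gives
$$\mathcal Z\ge cb^2/k-C\big(\rho_c+b^2/(Nh^2k)\big).$$

In both displays, the subtracted terms have already been bounded by $C\mathcal Z+o(\rho)$. Hence $\rho\le C\mathcal Z+o(\rho)$.

With exact tangent spaces, the same proof applies with $\eta=0$, $R=I$ and $Z=Z_0$. ∎

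### 3.4 Choice of the Bandwidths

**Corollary 1.** Assume the hypotheses of the lower bound in Theorem 1, and let $\gamma$ be as in the table of Section 1.1. Every admissible sequence satisfies $\liminf n^\gamma\,\mathrm{MSE}>0$. The order $n^{-\gamma}$ is attained with $h=n^{-\gamma/4}$ and

- $k=N$, under the restriction $b\ge h$;
- $k=N^{1/2}$, for WME with a generic density;
- $k=N^{2/(m+2)}$, for WME with the uniform density;
- $k=N^{1/(m+1)}$, for centered WME with either density.

*Proof.* The minimum of $h^4+h^2/N$ has order $n^{-4/(m+2)}$. This settles the case of exact tangent spaces and bounds every other exponent. If $b\ge h$, then $\rho\ge b^4+1/(nb^m)\ge cn^{-4/(m+4)}$.

For $t=b/h\le1$ we have $k=Nt^m$, and
$$\rho_c=h^4+\frac{h^2}N+\frac{t^4}N+\frac{t^{2-2m}}{N^3}.$$
WME has the additional terms $t^{2-m}/N^2$ and $\chi h^2t^{2-m}/N$. Comparing $t^4/N$ with each of the three terms that are nonincreasing in $t$ gives
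$$\frac{t^4}N+\frac{t^{2-2m}}{N^3}\ge N^{-\frac{m+5}{m+1}},\qquad \frac{t^4}N+\frac{t^{2-m}}{N^2}\ge N^{-\frac{m+6}{m+2}},\qquad \frac{t^4}N+\frac{h^2t^{2-m}}N\ge\frac{h^{8/(m+2)}}N.$$
Each right side is nonincreasing in $h$. Equating it with $h^4$ gives, respectively, the exponents
$$\frac{4(m+5)}{m^2+9m+4},\qquad\frac{4(m+6)}{m^2+10m+8},\qquad\frac{4(m+2)}{m(m+6)}.$$
The stated choices are admissible, and substitution shows that they make every term of $\rho$ of order at most $h^4$. ∎

**Remark 1.** The hypothesis $\nabla^\perp H\not\equiv0$ cannot be removed. On a uniformly sampled round sphere, $\Psi(x,b,z(x,b))=0$ by symmetry, so the term $b^4$ disappears from Lemma 5. Take $m\ge4$, $b=1/\log n$ and $h=n^{-1/(m+2)}$. In Lemma 6 we may then use $\epsilon=Cb(\log n/k)^{1/4}=o(h)$. The upper bound becomes
$$O\big(h^4+h^2/N+b/(hk)\big)=O(n^{-4/(m+2)}),$$
which is smaller than Corollary 1 allows for PCA normals.

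### 3.5 Comparison with Other Estimators

On $C^s$ submanifolds, the local polynomial estimator of [1] has squared error $O((\log n/n)^{2(s-2)/m})$, which is minimax up to the logarithm. For $s\ge4$ this is faster than every rate above. Corollary 1 is a lower bound for the two-step algorithm at each fixed manifold, and does not apply to all estimators.

In the experiments of [4], WME outperforms a paraboloid fitted in the PCA frame. For noiseless data, the asymptotic order is the reverse. Consider the quadratic form that fits $\hat Q_p(X_i-p)$ as a function of $\hat P_p(X_i-p)$, with the weights of (2.3) and $b=h$. Twice this form estimates $\mathrm{II}_p$, and hence $A_p$.

**Proposition 1.** For every $\mathcal M$ and $f$ as in Section 2, quadratic fitting has $\mathrm{MSE}=O(h^4+N^{-2})$. For $h=n^{-1/(m+2)}$ this is $O(n^{-4/(m+2)})$.

*Proof.* The upper bound of Lemma 1 still applies, and we may work on $\mathcal E$. There the rotated regressor is $\tilde u_x=u_x+O(h^3)$. By (2.1), the residual of the true paraboloid is
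$$QR^{\rm t}(x-p)-\tfrac12\mathrm{II}(\tilde u_x,\tilde u_x)=QR^{\rm t}u_x+\tfrac16\nabla\mathrm{II}(u_x,u_x,u_x)+O(h^4).$$
We have $|QR^{\rm t}P|\le C|\eta(p)|$, and $M_4$ is uniformly positive definite on symmetric matrices. So the normal equations bound the error by
$$C\big(h^{-1}|\eta(p)|\,|M_3|+h|M_5|+h^2\big).$$
The odd moments $M_3$ and $M_5$ have mean $O(h)$. Each of $M_3$, $M_5$ and $\eta(p)/h$ therefore has $L^4$ norm $O(h+N^{-1/2})$, and the result follows. ∎

Under the hypotheses of Corollary 1, quadratic fitting is thus polynomially faster than every admissible tuning of WME when $m\ge3$. For surfaces, WME can match this rate, but only with $b\ll h$.

## 4 Discussions and Future Works

Theorem 1 suggests two changes to the algorithm: run PCA on far fewer points than the regression uses, and fit an intercept. It also shows how much they can gain. The intercept removes the effect of the PCA error at the base point, which is the reason why a nonuniform density changes the exponent of WME.

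**Other Neighborhoods**. We have not treated neighborhoods with $O(\log n)$ points, nearest-neighbor radii, or kernels with a jump at the boundary. Lemma 4 uses the Lipschitz property of the weights, so a jump may change the exponents.

**Exceptional Cases**. The upper bounds hold for all smooth positive densities. We do not know whether a non-regular density exists when $\nabla^\perp H\not\equiv0$. The best rates on general submanifolds with parallel mean curvature vector also remain open.

## Appendix A. The Bias Does Not Vanish

The computation below is in the style of Simons' identity [15]. The formula for $P(\Delta P)Q$ is the one behind the Ruh–Vilms theorem [9]. Bochner's formula and the Gauss and Codazzi equations can be found in [10].

**Proposition 2.** Suppose that $\nabla^\perp H\not\equiv0$. For the uniform density,
$$\int_{\mathcal M}\langle B_1,A\rangle<0,\qquad\int_{\mathcal M}\langle B_2,A\rangle<0,$$
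so this density is regular. Generic densities are open and dense, in the $C^2$ topology, among smooth positive densities.

*Proof.* Let $f$ be uniform, and regard $P$ as a matrix-valued function on $\mathcal M$.

*The field $B_2$.* By (2.2) and the Codazzi equation, $P(\Delta P)Q=\sum_ie_i(\nabla_i^\perp H)^{\rm t}$. Integration by parts and (3.6) give
$$\int\langle B_2,A\rangle=\frac{\mu_2}2\int\langle\nabla\beta,\nabla P\rangle=-\frac{\mu_2}2\int\langle\beta,\Delta P\rangle=-\frac{\mu_2}{2(m+4)}\int|\nabla^\perp H|^2<0.$$

*The field $B_1$.* With $\mu_4=\int v_1^2v_2^2K(|v|)\,dv$, we have
$$B_1=\frac{\mu_4}2\sum_{i,j}\partial_i\partial_j^2F(0)\otimes e_i.$$
In the graph chart, the metric is $I+O(|u|^2)$ and $\Delta u=P_pH=-A_Hu+O(|u|^2)$. So every smooth function $\phi$ satisfies, at the origin,
$$\sum_j\partial_i\partial_j^2\phi=\partial_i\Delta\phi+\partial_{A_He_i}\phi.$$
Put $a_i=A_p(e_i)$ and $\Sigma_{ij}=\langle a_i,a_j\rangle$. Applying the last identity to the entries of $P$ gives
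$$\frac2{\mu_4}\langle B_1,A\rangle=\tfrac12\langle\nabla\Delta P,\nabla P\rangle+\operatorname{tr}(A_H\Sigma).$$
The Gauss equation says that $\mathrm{Ric}=A_H-\Sigma$. Bochner's formula, summed over the entries of $P$, says that
$$\int\langle\nabla\Delta P,\nabla P\rangle=-\int\big(|\nabla^2P|^2+2\operatorname{tr}(\mathrm{Ric}\,\Sigma)\big).$$
Therefore
$$\frac2{\mu_4}\int\langle B_1,A\rangle=-\int\big(\tfrac12|\nabla^2P|^2-\operatorname{tr}\Sigma^2\big).\tag{A.1}$$

Differentiating $P^2=P$ twice shows that the diagonal blocks of $\nabla^2_{ij}P$ are
$$-(a_ia_j^{\rm t}+a_ja_i^{\rm t})\qquad\text{and}\qquad a_i^{\rm t}a_j+a_j^{\rm t}a_i.$$
Put $T_{ijrs}=\langle\mathrm{II}_{ij},\mathrm{II}_{rs}\rangle$ and $\tau=\sum T_{irjs}T_{jris}$. Summed over $i$ and $j$, the squared norms of the two blocks are $2|T|^2+2\tau$ and $2\operatorname{tr}\Sigma^2+2\tau$. Hence
$$\tfrac12|\nabla^2P|^2-\operatorname{tr}\Sigma^2\ge|T|^2+2\tau=3|T^{\rm sym}|^2,$$
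where $T^{\rm sym}$ is the full symmetrization of $T$. Its quartic form is $|\mathrm{II}(u,u)|^2$, which is not identically zero. So (A.1) is negative.

*Genericity.* The fields $B_1$ and $B_2$ are continuous affine functions of $\phi=\log f\in C^2$, and they do not change when a constant is added to $\phi$. So regularity is an open condition.

For density, choose $p$ with $\langle B_1(p),A_p\rangle\ne0$ for uniform $f$. Then $B_1(p)\ne0$ and $\Xi\ne0$. Let $\phi$ have zero gradient and Hessian $G$ at $p$. This leaves $B_1(p)$ unchanged for both estimators. By (3.6), it changes $B_2(p)$ by a fixed positive multiple of $\int_{|u|\le1}\psi(u)\otimes Gu\,du$.

As $G$ runs over symmetric matrices, these changes fill a space of dimension at least $m\ge2$. Indeed, some contraction of $\Xi$ in its first factor is a nonzero vector $a$, and $Ga$ is arbitrary. So there is $\phi_*$ for which $B_1(p)$ and $B_2(p)$ are linearly independent.

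For any $\phi$, their Gram determinant along $(1-s)\phi+s\phi_*$ is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for all small $s>0$, and regular densities are dense. The remaining condition, that $\nabla f\ne0$ at some point where $\mathrm{II}\ne0$, is also open and dense. ∎
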